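\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate,geometry,upgreek}
\usepackage[colorlinks]{hyperref}
\numberwithin{equation}{section}

\def\cL{\mathcal{L}}
\def\cA{\mathcal{A}}
\def\cB{\mathcal{B}}
\def\cE{\mathcal{E}}
\def\cX{\mathcal{X}}
\def\R{\mathbb{R}}
\def\T{\mathbb{T}}
\def\Z{\mathbb{Z}}
\def\PP{\mathbb{P}}
\def\EE{\mathbb{E}}
\def\one{\mathbf{1}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{assumption}{Assumption}[section]

\begin{document}

\title{The optimal acceleration of sampling by steady planar flows\\ of given energy}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Feng, Li, Liu and Xu showed that steady flows of finite energy can make the Langevin dynamics for a Gibbs measure $\pi\propto e^{-U}$ on $\T^2$ or $\R^2$ converge arbitrarily fast. We determine the sharp relation between the energy and the rate. For a large energy budget $K$, the best relaxation rate is $(\|\pi\|_\infty^2K)^{1/3}$, up to absolute constants. The upper bound holds for every steady flow and is proved with harmonic coordinates. It is attained by compactly supported flows that carry the mass through a small spiral. On the torus, and on the plane under a standard tail condition, these flows make the relative entropy decay at this rate for all times. For general confining potentials they are asymptotic relaxation enhancing and reach any fixed small accuracy in a time of the optimal order.
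\end{abstract}

\section{Introduction}\label{sec:intro}

Let $\pi\propto e^{-U}$ be a probability density on $\Omega=\T^2$ or $\R^2$. Many algorithms for sampling from $\pi$ are modelled on the overdamped Langevin diffusion, which converges slowly when $U$ has several deep wells. A classical remedy \cite{HHS} is to add a steady flow that preserves $\pi$:
\begin{equation}\label{eq:sde}
dX_t=v(X_t)\,dt-\nabla U(X_t)\,dt+\sqrt2\,dW_t,\qquad \nabla\cdot(\pi v)=0.
\end{equation}
We measure convergence by the relative entropy $H(t)$ of the law of $X_t$ with respect to $\pi$. We measure the cost of the flow, amplitude included, by its energy
\[
\cE(v)=\int_\Omega|v|^2\,d\pi .
\]

The effect of a fixed flow at large amplitude is well understood qualitatively. Constantin, Kiselev, Ryzhik and Zlato\v{s} \cite{CKRZ} proved that $Av$ produces arbitrarily fast relaxation as $A\to\infty$ exactly when $v\cdot\nabla$ has no nonconstant $H^1$ eigenfunction. Franke, Hwang, Pai and Sheu \cite{FHPS} identified the limit of the spectral gap, which in the weighted setting is
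\begin{equation}\label{eq:r}
r(v)=\inf\left\{\frac{\int|\nabla\phi|^2d\pi}{\int|\phi|^2d\pi}:\ 0\ne\phi\in H^1(\pi),\ \int\phi\,d\pi=0,\ v\cdot\nabla\phi\in i\R\phi\right\}.
\end{equation}
Flows on the sphere and the torus with arbitrarily large gap were built in \cite{FY,Yaa}, and Iyer, Xu and Zlato\v{s} \cite{IXZ} showed that fine cellular flows have arbitrarily short dissipation times. Our starting point is the work of Feng, Li, Liu and Xu \cite{FLLX}. They call a sequence of finite energy flows \textbf{asymptotic relaxation enhancing} if $r(v_n)\to\infty$. Their main theorem constructs such a sequence on $\R^2$ from cellular flows, and they also treat $\T^2$. It follows that, from a warm start, $H(t)\le Ce^{-Bt}$ can be achieved for any $B$. The amplitude is obtained by compactness, so the energy needed for a given $B$ is not estimated.

For steady planar flows, the best rate in terms of the energy that we know in the literature is due to Iyer and Zhou \cite{IZ}. On the flat torus, their cellular flow with cell size $\epsilon$ and speed $\epsilon^{-5}$ has dissipation time $O(\epsilon^2)$. This is a rate of order $K^{1/5}$ at energy $K$. In the opposite direction, Bru\`e, Coti Zelati and Marconi \cite{BCM} proved that a \emph{fixed} Hamiltonian in $C^1\cap W^{2,p}$, $p\ge2$, enhances dissipation at a rate at most $C\nu^{1/3}$, where $\nu$ is the diffusivity. This corresponds to the exponent found below. Their constant depends on the Hamiltonian, however, so the bound does not constrain flows whose shape changes with the energy. Rough steady flows can in fact dissipate some data in a time independent of $\nu$ \cite{JS}, and a bounded time-dependent flow can do so for all data \cite{HR}. Time-dependent flows are applied to sampling in \cite{CFIN,GHT}.

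We determine the order of the best rate over all steady flows. Write $M=\|\pi\|_\infty$, and let $\Psi(v)$ be the resolvent bound defined in \eqref{eq:Psi}. It gives the decay $H(t)\le Ce^{-2\Psi(v)t}$ with a prefactor that does not depend on $v$. Our results are as follows.
\begin{enumerate}
\item \textbf{A speed limit for every steady flow} (Theorem \ref{thm:limit}). For every flow there is a warm start whose relative entropy stays above an absolute constant until time $c/\lambda$, where
\[
\lambda=M+\Big(\int(|v|^2+|\nabla U|^2)\,\pi^3dx\Big)^{1/3}.
\]
In particular $\Psi(v)\le C\lambda$. No derivative of $v$ enters the bound.

\item \textbf{Optimal asymptotic relaxation enhancing flows} (Theorem \ref{thm:main}). Under the standing assumption of \cite{FLLX}, we construct compactly supported flows $v_K$ with $\cE(v_K)\le K$ and $r(v_K)\to\infty$ that reach any fixed accuracy from a warm start in time $O((M^2K)^{-1/3})$. On $\T^2$, and on $\R^2$ under a standard tail condition, $\Psi(v_K)\ge c(M^2K)^{1/3}$.

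\item \textbf{The cube root law} (Corollary \ref{cor:law}). In the last two settings, for all large $K$,
\[
c\,(M^2K)^{1/3}\le\sup_{\cE(v)\le K}\Psi(v)\le C\,(M^2K)^{1/3}
\]
with absolute constants. The wells and barriers of $U$ affect only how large $K$ must be.
\end{enumerate}

The speed limit adapts the conformal test function method of Hersch \cite{Her} and Korevaar \cite{Kor} to a nonreversible generator. Conformal coordinates are replaced by a solution of $\cL_vu=0$ and its conjugate, in the spirit of Alessandrini and Nesi \cite{AN}. The stream function is controlled by the martingale decomposition of Lyons and Zheng \cite{LZ}. In the construction, we follow \cite{FLLX} in transplanting a model flow by a measure preserving map and in using Wei's resolvent criterion \cite{Wei}. The model flow is a dipole with a tightly wound spiral. The mechanism in the spiral is Taylor's shear dispersion \cite{Tay}. Rapidly oscillating streamlines were used earlier to raise eigenvalues, for example in \cite{ADFY}.

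Section \ref{sec:setup} fixes the setting. Section \ref{sec:limit} proves the speed limit, and Section \ref{sec:flows} constructs the flows that attain it.

\section{Setup and preliminaries}\label{sec:setup}

We take $\T^2=\R^2/\Z^2$ and $\nabla^\perp=(-\partial_2,\partial_1)$. The norm and inner product of the complex space $L^2(\pi)$ are $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$, and $\cX$ is the subspace of functions with mean zero. The letters $c,C$ denote positive \emph{absolute} constants, and $\asymp$ means comparability up to such constants. Constants that may depend on $\pi$ are written $c_\pi,C_\pi$.

The following is the standing assumption of \cite{FLLX}. It is in force throughout.
\begin{assumption}\label{ass:U}
$U\in C^2(\Omega)$ and $\pi\propto e^{-U}$ is a probability density. If $\Omega=\R^2$, then $\frac12|\nabla U|^2-\Delta U\to\infty$ as $|x|\to\infty$.
\end{assumption}

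\begin{lemma}\label{lem:basic}
The numbers $M=\|\pi\|_\infty$ and $I=\int|\nabla U|^2d\pi$ are finite, and
\[
d(\eta):=\sup\{\|\one_Tf\|:\ \pi(T)\le\eta,\ \|f\|+\|\nabla f\|\le1\}\to0\qquad\text{as }\eta\to0.
\]
\end{lemma}
\begin{proof}
On the plane, $\Delta\pi=(|\nabla U|^2-\Delta U)\pi\ge0$ outside a ball, so the mean value inequality gives $M<\infty$. For $f\in C_c^\infty$, expanding $\|\nabla f-\frac14f\nabla U\|^2\ge0$ yields
\[
\int\Big[\tfrac1{16}|\nabla U|^2+\tfrac14\big(\tfrac12|\nabla U|^2-\Delta U\big)\Big]|f|^2d\pi\le\|\nabla f\|^2 .
\]
Cutoffs increasing to $1$ give $I<\infty$. The same inequality and Rellich's theorem show that $H^1(\pi)$ embeds compactly in $L^2(\pi)$. On the torus these facts are immediate. Finally, a compact subset of $L^2(\pi)$ is uniformly square integrable.
\end{proof}

\subsection{Flows and relative entropy}

A \emph{flow} is a time-independent field $v\in C^1(\Omega;\R^2)$ with $\nabla\cdot(\pi v)=0$ and $\cE(v)<\infty$. The generator of \eqref{eq:sde} is
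\[
\cL_v=\Delta+b\cdot\nabla,\qquad b=v-\nabla U.
\]
The diffusions associated with $v$ and $-v$, killed on leaving a ball, have adjoint semigroups in $L^2(\pi)$. Letting the ball grow shows that $\pi$ is subinvariant. Since $b\in L^1(\pi)$, the process started from $\pi$ has an integrable drift on bounded time intervals and does not explode. Hence $\pi$ is invariant, and the time reversal of the stationary process is the stationary process for $-v$.

We regard $\cL_v$ as the generator of the resulting contraction semigroup on $L^2(\pi)$. For bounded $v$ it is given by its form on $H^1(\pi)$:
\begin{equation}\label{eq:form}
\langle\cL_vf,\varphi\rangle=-\langle\nabla f,\nabla\varphi\rangle+\langle v\cdot\nabla f,\varphi\rangle .
\end{equation}
The last term is skew-symmetric, so in this case
\begin{equation}\label{eq:diss}
\|\nabla f\|^2\le\|(\cL_v-i\mu)f\|\,\|f\|\qquad(\mu\in\R).
\end{equation}

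If $X_0$ has law $q_0\pi$, then $X_t$ has law $q(t)\pi$ with $q(t)=(e^{t\cL_v})^*q_0$. The relative entropy
\[
H(t)=\int q(t)\log q(t)\,d\pi
\]
is nonincreasing and is at most $\|q(t)-1\|^2$. A \emph{warm start} is a datum $q_0$ bounded above and below by positive constants.

\subsection{The resolvent bound}

Define
\begin{equation}\label{eq:Psi}
\Psi(v)=\inf\{\|(\cL_v-i\mu)f\|:\ f\in D(\cL_v)\cap\cX,\ \|f\|=1,\ \mu\in\R\}.
\end{equation}
We use the following theorem of Wei \cite{Wei}. If $\cA$ generates a contraction semigroup on a Hilbert space and $\|(\cA-i\mu)f\|\ge\Psi\|f\|$ for all $f\in D(\cA)$ and $\mu\in\R$, then
\begin{equation}\label{eq:wei}
\|e^{t\cA}\|\le e^{\uppi/2-\Psi t}\le5e^{-\Psi t}\qquad(t\ge0),
\end{equation}
where $\uppi$ is the circle constant. Consequently, for every $q_0\in L^2(\pi)$,
\begin{equation}\label{eq:decay}
H(t)\le25\,e^{-2\Psi(v)t}\,\|q_0-1\|^2 .
\end{equation}
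A lower bound on $\Psi$ is also a lower bound on the quantity \eqref{eq:r}.

\begin{lemma}\label{lem:rPsi}
If $v$ is a bounded flow, then $r(v)\ge\Psi(v)$.
\end{lemma}
\begin{proof}
Assume $\Psi(v)>0$, and let $\phi\in\cX\cap H^1(\pi)$ satisfy $\|\phi\|=1$ and $v\cdot\nabla\phi=i\mu\phi$. By \eqref{eq:wei} there is $f\in\cX$ with $(\cL_v-i\mu)f=\phi$. By \eqref{eq:diss}, $\|\nabla f\|^2\le1/\Psi(v)$. Testing the equation with $\phi$ gives $1=-\langle\nabla f,\nabla\phi\rangle$, so $\|\nabla\phi\|^2\ge\Psi(v)$.
\end{proof}

\section{A speed limit for sampling by flows}\label{sec:limit}

\begin{theorem}\label{thm:limit}
Let $v$ be any flow on $\T^2$ or $\R^2$, and set
\[
\lambda=M+\Big(\int_\Omega(|v|^2+|\nabla U|^2)\,\pi^3dx\Big)^{1/3}\le M+\big(M^2(\cE(v)+I)\big)^{1/3}.
\]
There is an initial datum with $\frac12\le q_0\le\frac32$ such that
\[
H(t)\ge2^{-19}\qquad\text{for }0\le t\le c/\lambda .
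\]
In particular, $\Psi(v)\le C\lambda$.
\end{theorem}

We will find a set of substantial mass from which the process is unlikely to spread over more than half of the space by time $c/\lambda$.

In this section, functions on $\T^2$ are lifted to $\R^2$. In both geometries there is then a stream function $\psi\in C^2(\R^2)$ with
\[
\pi v=\nabla^\perp\psi,\qquad \pi b=\nabla\pi+\nabla^\perp\psi .
\]
On the torus $\nabla\psi$ is periodic, but $\psi$ need not be. The definition of $\lambda$ gives
\begin{equation}\label{eq:lambda}
\pi\le\lambda,\qquad\int_\Omega|\nabla\psi|^2d\pi\le\lambda^3,\qquad\int_\Omega\pi^2|b|^2d\pi\le2\lambda^3 .
\end{equation}
Let $X$ be the stationary solution of \eqref{eq:sde}, and let $Y$ be a continuous lift of $X$ to $\R^2$. On the plane, $Y=X$. The increments of $\psi(Y)$ do not depend on the choice of lift.

\subsection{The stream function and harmonic coordinates}

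\begin{lemma}\label{lem:LZ}
For every $t>0$,
\[
\PP\Big(\sup_{s\le t}|\psi(Y_s)-\psi(Y_0)|\ge\lambda\Big)\le C\lambda t .
\]
\end{lemma}
\begin{proof}
Since $v\cdot\nabla\psi=0$, we have $\cL_v\psi=\cL_{-v}\psi=\cL_0\psi$. Therefore
\begin{align*}
N_s&=\psi(Y_s)-\psi(Y_0)-\int_0^s\cL_0\psi(X_{s'})\,ds',\\
\widehat N_s&=\psi(Y_{t-s})-\psi(Y_t)-\int_0^s\cL_0\psi(X_{t-s'})\,ds'
\end{align*}
are continuous local martingales for the forward and the reversed process, respectively. Each has expected quadratic variation $2t\int|\nabla\psi|^2d\pi\le2t\lambda^3$ at time $t$. Moreover,
\[
2\big(\psi(Y_s)-\psi(Y_0)\big)=N_s-\widehat N_t+\widehat N_{t-s}.
\]
The claim follows from the inequalities of Doob and Chebyshev.
\end{proof}

The next lemma supplies two more slow variables. Its univalence statement is of a classical type, compare \cite{AN}. The important point is that the last identity in \eqref{eq:uw} contains no derivative of the drift.

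\begin{lemma}\label{lem:coord}
Let $\pi>0$ and $\psi$ be $C^2$ functions on $\R^2$ such that $\pi$ and $\nabla\psi$ are periodic with respect to a square lattice. Put $b=(\nabla\pi+\nabla^\perp\psi)/\pi$ and $\cL=\Delta+b\cdot\nabla$. There are $u,w\in C^2(\R^2)$ such that $\nabla u$ is periodic, $(u,w)$ is a diffeomorphism of $\R^2$ onto an open set, and
\begin{equation}\label{eq:uw}
\cL u=0,\qquad\nabla w=\pi\nabla^\perp u+\psi\nabla u,\qquad\cL w=2\pi\,b\cdot\nabla^\perp u .
\end{equation}
\end{lemma}
\begin{proof}
As a map from periodic $C^{2,1/2}$ functions to periodic $C^{1/2}$ functions, $\cL$ has index zero, and its kernel consists of the constants. Its range is thus the set of functions with zero $\pi$-mean over a period cell. Choose a unit vector $e$ orthogonal to the cell integral of $\pi b$. Then $\cL u=0$ has a solution with $u(x)-e\cdot x$ periodic.

The periodic function $G=\partial_1u-i\partial_2u$ is not identically zero, and $|\bar\partial G|=\frac12|\Delta u|\le\|b\|_\infty|G|$. By the similarity principle \cite{Vek}, a function satisfying such an inequality is locally the product of a holomorphic function and a continuous nonvanishing function. So the zeros of $G$ are isolated and have positive index. By periodicity, $G$ has winding number zero along the boundary of a period cell chosen to avoid these zeros. Hence $\nabla u$ never vanishes.

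The field $\pi\nabla^\perp u+\psi\nabla u$ has curl $\pi\cL u=0$, so it is the gradient of some $w\in C^2$. We have
\begin{equation}\label{eq:jac}
\det D(u,w)=\nabla^\perp u\cdot\nabla w=\pi|\nabla u|^2>0 .
\end{equation}
The periodic $C^1$ field $\nabla u/|\nabla u|^2$ has a complete flow, along which $u$ grows at unit speed. This flow retracts $\R^2$ onto any level set of $u$, so each level set is a connected curve. By \eqref{eq:jac}, $w$ is strictly monotone along it. Thus $(u,w)$ is injective.

Finally, $\Delta w=\pi b\cdot\nabla^\perp u+\psi\Delta u$ and $b\cdot\nabla w=\pi b\cdot\nabla^\perp u+\psi\,b\cdot\nabla u$. Adding these gives the last identity.
\end{proof}

\subsection{Sets that are left slowly}

Fix $t>0$. On the torus, take $(u,w)$ from Lemma \ref{lem:coord} and put $B=\R^2$. On the plane, take an open ball $B$ so large that
\begin{equation}\label{eq:ball}
\PP(Y_s\notin B\text{ for some }s\le t)\le\lambda t,
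\end{equation}
and apply Lemma \ref{lem:coord} to periodic functions that agree with $\pi$ and $\psi$ on $B$. In both cases $(u,w)$ is a diffeomorphism of $\R^2$ onto an open set, and \eqref{eq:uw} and \eqref{eq:jac} hold on $B$ for the original coefficients. From now on $\pi$ and $\psi$ denote the original functions.

For $a\in\R$, put $\Phi_a=(\lambda u,\,w-au)$. A \emph{box of radius $r$} and its \emph{double} are sets of the form
\[
Q=\{|\psi-a|\le\lambda,\ |\Phi_a-z|_\infty\le r\},\qquad Q^*=\{|\psi-a|\le2\lambda,\ |\Phi_a-z|_\infty\le2r\},
\]
where $a\in\R$ and $z\in\R^2$. For $S\subset\R^2$, let $[S]$ be its projection to $\Omega$, and call $\pi([S])$ the \emph{mass} of $S$. Mass is subadditive and is at most $\int_S\pi\,dx$. A box is \emph{heavy} if its mass exceeds $2^{-7}$.

\begin{lemma}\label{lem:box}
If a heavy box exists, then there is a heavy box whose double has mass at most $\frac12$.
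\end{lemma}
\begin{proof}
Let $r_*$ be the infimum of the radii of heavy boxes. We first show that $r_*>0$. On the plane, every heavy box meets a fixed compact set. On the torus, the same is true after a lattice translation. Indeed, if $n\in\Z^2$ and $\psi(x+n)=\psi(x)+F_n$, then $\Phi_{a+F_n}(x+n)-\Phi_a(x)$ is constant by \eqref{eq:uw}. So a lattice translate of a box is a box with the same radius and mass.

For boxes meeting a fixed compact set, $a$ is bounded. The diameters of their images under $(u,w)$ therefore tend to zero uniformly as $r\to0$. Since $(u,w)$ is a homeomorphism onto an open set, so do the diameters of the boxes, and hence their masses. Thus $r_*>0$.

Choose a heavy box $Q$ of radius $r<2r_*$. Every point of $Q^*$ satisfies $|\psi-a'|\le\lambda$ for one of the two values $a'=a\pm\lambda$. Since $\Phi_{a\pm\lambda}=(\Phi_a^1,\Phi_a^2\mp\Phi_a^1)$, the set $\Phi_{a'}(Q^*)$ lies in a rectangle with sides $4r$ and $8r$. Hence $Q^*$ is covered by $64$ boxes of radius $r/2<r_*$, none of which is heavy.
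\end{proof}

\begin{proposition}\label{prop:slow}
For every $t>0$ there are Borel sets $E,E^*\subset\Omega$ with
\[
\pi(E)>2^{-7},\qquad\pi(E^*)\le\tfrac12,\qquad\PP(X_0\in E,\ X_t\notin E^*)\le C\lambda t .
\]
\end{proposition}
\begin{proof}
\textbf{Case 1: no box is heavy.} Letting $r\to\infty$, we see that each set $\{|\psi-a|\le\lambda\}$ has mass at most $2^{-7}$. The sets $E_j=[\{|\psi|\le j\lambda\}]$, $j\ge1$, increase to $\Omega$. They satisfy $\pi(E_1)\le2^{-7}$ and $\pi(E_{j+1})\le\pi(E_j)+2^{-6}$. Take the first $j$ with $\pi(E_j)>2^{-7}$, and put $E=E_j$ and $E^*=E_{j+1}$. Then $\pi(E^*)\le5\cdot2^{-7}$, and Lemma \ref{lem:LZ} gives the probability bound.

\medskip\noindent
\textbf{Case 2: some box is heavy.} Take $Q$ from Lemma \ref{lem:box}, and put $E=[Q]$ and $E^*=[Q^*]$. On the event $\{X_0\in E\}$, choose the lift so that $Y_0\in Q$ is a measurable function of $X_0$. Fix $\chi\in C_c^\infty((-2,2)^2)$ with $0\le\chi\le1$ and $\chi=1$ on $[-1,1]^2$. Set
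\[
\phi=\chi\big((\Phi_a-z)/r\big),\qquad O=B\cap\{|\psi-a|<2\lambda\}.
\]
On $O$ we have $\nabla(w-au)=\pi\nabla^\perp u+(\psi-a)\nabla u$, so $|D\Phi_a|^2\le6\lambda^2|\nabla u|^2$. By \eqref{eq:uw} and Young's inequality,
\begin{equation}\label{eq:Lphi}
\begin{aligned}
\one_O|\cL_v\phi|&\le C\Big(\frac{\lambda^2|\nabla u|^2}{r^2}+\frac{\pi|b||\nabla u|}{r}\Big)\one_{O\cap Q^*}\\
&\le C\frac{\lambda^2|\nabla u|^2}{r^2}\one_{O\cap Q^*}+C\frac{\pi^2|b|^2}{\lambda^2}.
\end{aligned}
\end{equation}
We evaluate this at $Y_s$ and take expectations. The last term is a function on $\Omega$. By stationarity and \eqref{eq:lambda}, it contributes at most $C\lambda$. For the other term, note that $\PP(Y_s\in S)\le\pi([S])\le\int_S\pi\,dx$ for every Borel set $S$. Since $\Phi_a$ is injective, \eqref{eq:jac} gives
\[
\frac{\lambda^2}{r^2}\int_{O\cap Q^*}|\nabla u|^2\pi\,dx=\frac{\lambda}{r^2}\int_{O\cap Q^*}\det D\Phi_a\,dx\le16\lambda .
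\]
Thus $\EE[(\one_O|\cL_v\phi|)(Y_s)]\le C\lambda$ for every $s$.

Let $\tau=\inf\{s\ge0:Y_s\notin O\}$. Since $\phi$ is bounded and equals $1$ on $Q$, It\^o's formula and localization give
\[
\EE\big[\one_E(X_0)\big(1-\phi(Y_{t\wedge\tau})\big)\big]\le C\lambda t .
\]
If $\tau>t$ and $X_t\notin E^*$, then $\phi(Y_t)=0$. Also $\PP(X_0\in E,\tau\le t)\le C\lambda t$ by Lemma \ref{lem:LZ} and \eqref{eq:ball}. Together these prove the claim.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:limit}]
Apply Proposition \ref{prop:slow} with $t=c/\lambda$, where $c$ is so small that the probability is at most $2^{-9}\le\pi(E)/4$. Take $q_0=1+\frac12(\one_E-\pi(E))$. Then
\[
\int_{E^*}(q(t)-1)\,d\pi=\tfrac12\big[\PP(X_0\in E,X_t\in E^*)-\pi(E)\pi(E^*)\big]\ge\tfrac18\pi(E)\ge2^{-10}.
\]
Pinsker's inequality gives $H(t)\ge2^{-19}$, and the bound extends to earlier times by monotonicity. Comparison with \eqref{eq:decay} gives $\Psi(v)\le C\lambda$.
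\end{proof}

\section{Optimal asymptotic relaxation enhancing flows}\label{sec:flows}

We now show that the speed limit is attained. For the strongest conclusion on the plane we use a dissipativity condition.

\begin{assumption}\label{ass:tail}
$\liminf_{|x|\to\infty}x\cdot\nabla U(x)/|x|>0$, and $|\nabla U|$ grows at most polynomially.
\end{assumption}

Assumptions \ref{ass:U} and \ref{ass:tail} both hold for finite Gaussian mixtures, for polynomial potentials whose leading homogeneous part is positive away from the origin, and for all compactly supported $C^2$ perturbations of these potentials.

\begin{theorem}\label{thm:main}
For every sufficiently large $K$ there is a flow $v_K=\pi^{-1}\nabla^\perp\psi_K$, with $\psi_K\in C_c^\infty(\Omega)$ and $\cE(v_K)\le K$, such that the following hold.
\begin{enumerate}[(i)]
\item If $\Omega=\T^2$, or if $\Omega=\R^2$ and Assumption \ref{ass:tail} holds, then
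\[
r(v_K)\ge\Psi(v_K)\ge c\,(M^2K)^{1/3}.
\]
Hence $H(t)\le25\exp(-2c(M^2K)^{1/3}t)\,\|q_0-1\|^2$ for all $q_0\in L^2(\pi)$ and $t\ge0$. On the torus, also $\|v_K\|_\infty\le C_\pi\sqrt K$.
\item Under Assumption \ref{ass:U} alone, $r(v_K)\ge\Psi(v_K)\to\infty$ as $K\to\infty$. Moreover, there are numbers $\eta_K\to0$ such that, for all bounded $q_0$ and all $t\ge0$,
\[
H(t)\le C\exp\big(-c(M^2K)^{1/3}t\big)\|q_0-1\|^2+C\eta_K\|q_0-1\|_\infty^2 .
\]
\end{enumerate}
\end{theorem}

The design is as follows. To reach a rate $\Lambda$, we circulate the mass through a small disc in a time of order $1/\Lambda$. This circulation costs $o(\Lambda^3)$ in energy. Inside the disc, the incoming and outgoing streams are wound into a spiral with about $\sqrt{\Lambda/M}$ turns, so that diffusion mixes them during one passage. If the disc is placed where $\pi$ is comparable to $M$, the spiral costs about $\Lambda^3/M^2$.

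\subsection{Mass coordinates}

Let $D$ be one of the following domains, centred at the origin:
\begin{enumerate}[(a)]
\item the open unit square, if $\Omega=\T^2$;
\item the whole plane, if $\Omega=\R^2$ and Assumption \ref{ass:tail} holds;
\item a large open disc with $\sup_D\pi>M/2$, in the remaining case.
\end{enumerate}
In polar coordinates $(r,\alpha)$, write $D=\{r<R(\alpha)\}$ and $p(\alpha)=\int_0^{R(\alpha)}\pi\,r\,dr$. The function $p$ is positive, continuous and piecewise $C^1$. In case (b) this follows by dominated convergence, since $\pi$ and $\nabla\pi$ decay exponentially. Put
\begin{equation}\label{eq:knothe}
s=\frac{\pi(D)}{p(\alpha)}\int_0^r\pi(r',\alpha)\,r'dr',\qquad\theta=\frac1{\pi(D)}\int_0^\alpha p\ \in\R/\Z .
\end{equation}
Then $ds\wedge d\theta=\pi\,dx$. Identify $(s,\theta)$ with the point at angle $2\uppi\theta$ on the centred circle that encloses area $s$. In this way \eqref{eq:knothe} is a locally bi-Lipschitz map, with Jacobian $\pi$, from $D$ onto the disc of area $\pi(D)$. It is $C^1$ away from the origin and, in case (a), away from the diagonals.

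Choose a point $x_0$ near which the map is $C^1$ and at which $\pi(x_0)>M/2$. Compose the map with an area preserving diffeomorphism of the disc, equal to the identity near the boundary, so that $x_0$ is sent to the centre with differential $\sqrt{\pi(x_0)}\,\mathrm{Id}$. Such a diffeomorphism is a product of Hamiltonian flows. A cut-off linear Hamiltonian moves the image of $x_0$ to the centre, and cut-off quadratic Hamiltonians generate any differential in $SL_2(\R)$ there.

From now on $(s,\theta)$ denotes the composed coordinates. We still have $d\pi=ds\,d\theta$, and \eqref{eq:knothe} holds outside a compact subset of $D$. Fix $\delta\in(0,\pi(D)/4]$ so small that
\begin{equation}\label{eq:metric}
\pi\ge M/2,\qquad|\nabla f|^2\asymp M\big(s|\partial_sf|^2+s^{-1}|\partial_\theta f|^2\big)\qquad\text{on }\{s\le2\delta\}.
\end{equation}

Put $m=(1-s)/(1-2\delta)$. Let $0<\eta\le\eta_0$, where $\eta_0<4^{-4}$ is an absolute constant fixed later. In case (c) we take $D$ so large that $\pi(D^c)<\eta/8$. Then $\{m\ge\eta/4\}$ is always a compact subset of $D$. Define the \emph{tail}
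\[
T=\Omega\setminus\{m\ge\eta\},\qquad\text{so that}\quad\pi(T)\le\eta .
\]
The geometry away from $x_0$ enters only through the finite number
\begin{equation}\label{eq:Gamma}
\Gamma=\operatorname*{ess\,sup}_{\eta/4\le m\le1}m^{1/2}\Theta+\int_{\{\eta/4\le m\le1\}}\frac{m^{3/2}\Theta}{\pi}\,dx,\qquad\Theta=\frac{|\nabla m|^2}{m^2}+|\nabla\theta|^2 .
\end{equation}

\subsection{The spiral flow}

Let the target rate $\Lambda$ satisfy
\begin{equation}\label{eq:large}
\Lambda\ge C_0(1+\Gamma),
\end{equation}
where $C_0$ is sufficiently large in terms of $M$ and $\delta$ only. Put $k=\lceil\sqrt{\Lambda/M}\,\rceil$. We may assume that $k\ge12$ and $\Gamma\le\min(\Lambda,\Lambda/M^2)$.

We divide $D$ into the \emph{core} $\{s\le\delta\}$, the \emph{spiral} $\{\delta\le s\le2\delta\}$, and the \emph{outer region} $\{s\ge2\delta\}$. In the spiral, let $y=s/\delta-1\in[0,1]$. By \eqref{eq:metric},
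\begin{equation}\label{eq:spiralform}
\Lambda^{-1}\int_{\rm spiral}|\nabla f|^2d\pi\asymp k^{-2}\iint\big(|\partial_yf|^2+|\partial_\theta f|^2\big)\,dy\,d\theta .
\end{equation}
With $\kappa(x)=\min(1,(2x-1)_+)$, define a twisted angle $\vartheta\in\R/\Z$ and two profiles by
\[
\begin{array}{c|ccc}
&\text{core}&\text{spiral}&\text{outer region}\\ \hline
\vartheta&\theta&\theta+ky&\theta\\
\beta(s)&\sqrt{s/\delta}&1&m^{3/4}\kappa(2m/\eta)\\
a(s)&\sqrt{s/\delta}&a_0(y)&-m^{1/4}\kappa(m/\eta)
\end{array}
\]
Here $a_0$ interpolates linearly between the values $1,2,-2,-1$ at $y=0,\frac13,\frac23,1$. All three are continuous across the interfaces, and $d\pi=ds\,d\vartheta$. Next let
\[
\omega(\vartheta)=\operatorname{dist}(\vartheta,\Z)-\tfrac14,\qquad\gamma=\tfrac14-|\omega|,\qquad\gamma_\pm=\gamma\,\one_{\{\omega'=\pm1\}} .
\]
The functions $\gamma_\pm$ are Lipschitz tents with integral $\frac1{16}$. Define
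\[
\psi_1=-\beta(s)\,\omega(\vartheta),\qquad V=\pi^{-1}\nabla^\perp\psi_1,\qquad h_\pm=\pm a(s)\,\gamma_\pm(\vartheta),
\]
extended by zero outside $D$. The functions $\psi_1$ and $h_\pm$ are Lipschitz and compactly supported. In the coordinates $(s,\vartheta)$,
\begin{equation}\label{eq:V}
V\cdot\nabla=\beta\omega'\,\partial_s-\beta'\omega\,\partial_\vartheta .
\end{equation}
So $V$ moves outward in the \emph{lane} $L_+$ and inward in the lane $L_-$, where
\[
L_\pm=\{m\ge\eta,\ \omega'(\vartheta)=\pm1\}.
\]
Up to a null set, $\Omega$ is the disjoint union of $L_+$, $L_-$ and $T$.

The functions $h_\pm$ serve as Lyapunov functions for the two lanes. By \eqref{eq:V},
\[
V\cdot\nabla h_\pm=(\beta a'\gamma+\beta'a|\omega|)\,\one_{\{\omega'=\pm1\}} .
\]
Let $S=\{\frac13\le y\le\frac23\}$ be the middle third of the spiral. Since $\gamma+|\omega|=\frac14$, we obtain
\begin{equation}\label{eq:lyap}
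V\cdot\nabla h_\pm\ \ge\
\begin{cases}
\frac1{8\delta}\one_{L_\pm}&\text{in the core},\\[2pt]
3\gamma_\pm/\delta&\text{in the spiral, outside }S,\\
-12\gamma_\pm/\delta&\text{in }S,\\
\frac1{16}\one_{L_\pm}&\text{elsewhere}.
\end{cases}
\end{equation}
In $T$ we used that $\beta,a'\ge0$ and $\beta',a\le0$.

By \eqref{eq:metric}, $|\nabla\psi_1|^2+|\nabla h_\pm|^2\le C\Lambda/\delta$ on $\{s\le2\delta\}$. In the outer region, $|\nabla\psi_1|^2\le Cm^{3/2}\Theta$ and $|\nabla h_\pm|^2\le Cm^{1/2}\Theta$, and both gradients vanish for $m<\eta/4$. Therefore
\begin{equation}\label{eq:gradh}
|h_\pm|\le1,\qquad\Lambda^{-1}|\nabla h_\pm|^2\le C\big(1+\delta^{-1}\one_{\{s\le2\delta\}}\big),
\end{equation}
and $\int|V|^2d\pi\le C\Lambda/M^2+C\Gamma\le C\Lambda/M^2$.

Finally, mollify $\Lambda\psi_1$ at a sufficiently small scale to obtain $\psi\in C_c^\infty(\Omega)$ such that the flow $v=\pi^{-1}\nabla^\perp\psi$ satisfies
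\begin{equation}\label{eq:v}
|\psi-\Lambda\psi_1|\le\pi,\qquad\cE(v)\le C\Lambda^3/M^2 .
\end{equation}

\subsection{The resolvent estimate}

\begin{proposition}\label{prop:res}
Suppose that $\eta\le\eta_0$ and that \eqref{eq:large} holds. For all $f\in D(\cL_v)\cap\cX$ and $\mu\in\R$,
\[
\|f\|\le C\varepsilon,\qquad\text{where}\quad\varepsilon=\Lambda^{-1}\|(\cL_v-i\Lambda\mu)f\|+\Lambda^{-1/2}\|\nabla f\|+\|\one_Tf\| .
\]
\end{proposition}

\begin{proof}
Let $\cB=V\cdot\nabla-i\mu$, which is skew-symmetric on $H^1(\pi)$. Integration by parts and \eqref{eq:v} give $|\langle(v-\Lambda V)\cdot\nabla f,\varphi\rangle|\le\|\nabla f\|\|\nabla\varphi\|$. Hence, by \eqref{eq:form},
\begin{equation}\label{eq:weak}
|\langle\cB f,\varphi\rangle|\le2\varepsilon\big(\|\varphi\|+\Lambda^{-1/2}\|\nabla\varphi\|\big)\qquad\text{for all }\varphi\in H^1(\pi).
\end{equation}
We use the auxiliary norm $\|F\|_*^2=\|F\|^2+\delta^{-1}\|\one_{\{s\le2\delta\}}F\|^2$.

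We also need the travel time $\ell=\int_\delta^sds'/\beta(s')$. We define it by this formula on $\{m\ge\eta/2\}$ and extend it continuously by a constant. In the core, the spiral and the outer part of this set it equals, respectively,
\[
2\sqrt{\delta s}-2\delta,\qquad\delta y,\qquad\delta+4(1-2\delta)(1-m^{1/4}).
\]
Thus $|\ell|\le4$ and $|\nabla\ell|^2\le C(M+\Gamma)$. By \eqref{eq:V}, $\cB e^{\pm i\mu\ell}=0$ almost everywhere on $\{h_\pm\ne0\}$.

\medskip\noindent
\textbf{Step 1: each lane is controlled by $S$.} Let $\zeta\in\mathbb C$, and put
\[
F_\pm=f-\zeta e^{\pm i\mu\ell},\qquad\varepsilon_\pm=\varepsilon+\Lambda^{-1/2}\|\nabla F_\pm\|+\|\one_TF_\pm\| .
\]
We claim that
\begin{equation}\label{eq:lane}
\|\one_{L_\pm}F_\pm\|_*\le C\big(\varepsilon_\pm+\|\one_SF_\pm\|_*\big).
\end{equation}
We have $h_\pm\cB F_\pm=h_\pm\cB f$, and $h_\pm$ vanishes outside $L_\pm\cup T$. So \eqref{eq:weak} and \eqref{eq:gradh} give
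\begin{equation}\label{eq:mult}
\frac12\int(V\cdot\nabla h_\pm)|F_\pm|^2d\pi=-\operatorname{Re}\langle\cB f,h_\pm F_\pm\rangle\le C\varepsilon\big(\|\one_{L_\pm}F_\pm\|_*+\varepsilon_\pm\big).
\end{equation}
In the spiral, \eqref{eq:lyap} contains the degenerate weight $\gamma_\pm$, which we remove as follows. For fixed $\theta$, the function $y\mapsto\gamma_\pm(\theta+ky)$ has average $\frac1{16}$ on each of the $k$ intervals of length $1/k$ that partition $[0,1]$. The Poincar\'e inequality on these intervals and \eqref{eq:spiralform} yield
\begin{align*}
\iint|F_\pm|^2dy\,d\theta&\le C\iint\big(\gamma_\pm|F_\pm|^2+k^{-2}|\partial_yF_\pm|^2\big)\,dy\,d\theta\\
&\le C\iint\gamma_\pm|F_\pm|^2dy\,d\theta+C\varepsilon_\pm^2 .
\end{align*}
Combining this with \eqref{eq:lyap} and \eqref{eq:mult}, we get
\[
\|\one_{L_\pm}F_\pm\|_*^2\le C\|\one_SF_\pm\|_*^2+C\varepsilon_\pm^2+C\varepsilon\|\one_{L_\pm}F_\pm\|_* ,
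\]
which proves \eqref{eq:lane}.

\medskip\noindent
\textbf{Step 2: unrolling the spiral.} Let $J=(0,\frac56)$. The map
\[
J\times(0,1)\ni(\tau,\vartheta)\longmapsto(y,\theta)=(\tau+\vartheta/k,\,-k\tau)
\]
is injective, has Jacobian $1$, and is consistent with $\vartheta=\theta+ky$. Since $k\ge12$, its image lies in the spiral, and the part with $\frac14\le\tau\le\frac23$ covers $S$ up to a null set. In the coordinates $(\tau,\vartheta)$,
\[
d\pi=\delta\,d\tau\,d\vartheta,\qquad\partial_\vartheta=k^{-1}\partial_y,\qquad\delta\cB=\omega'\partial_\tau-i\mu_1,\quad\text{where }\mu_1=\delta\mu .
\]
Here $\partial_y$ is taken at fixed $\theta$. Define the lane averages $f_\pm(\tau)=16\int_0^1f\gamma_\pm\,d\vartheta$. Then $\|f_\pm\|_{L^2(J)}\le C\|f\|_*$. By \eqref{eq:spiralform} and the Poincar\'e inequality in $\vartheta$,
\begin{equation}\label{eq:across}
\|f-f_\pm\|_{L^2(J\times(0,1))}+\|f_+-f_-\|_{L^2(J)}\le C\varepsilon .
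\end{equation}

For $A\in C_c^\infty(J)$, the function $\varphi=16A(\tau)\gamma_\pm(\vartheta)$ extends by zero to a Lipschitz function on $\Omega$. It satisfies
\[
\partial_y\varphi=16kA\gamma_\pm',\qquad\partial_\theta\varphi=16(A\gamma_\pm'-k^{-1}A'\gamma_\pm).
\]
Hence $\|\varphi\|+\Lambda^{-1/2}\|\nabla\varphi\|\le C\|A\|_{H^1(J)}$. Inserting $\varphi$ in \eqref{eq:weak} gives
\begin{equation}\label{eq:along}
e_\pm:=\pm f_\pm'-i\mu_1f_\pm,\qquad\|e_\pm\|_{H^{-1}(J)}\le C\varepsilon .
\end{equation}

\medskip\noindent
\textbf{Step 3: high frequencies.} Suppose $|\mu_1|\ge1$. Fix $\chi\in C_c^\infty(J)$ equal to $1$ on $[\frac14,\frac23]$. Taking Fourier transforms on $\R$, we have
\[
i(\pm\xi-\mu_1)\,\widehat{\chi f_\pm}=\widehat{\chi e_\pm}\pm\widehat{\chi'f_\pm}.
\]
For each $\xi$, one of the two signs gives $|\pm\xi-\mu_1|=|\xi|+|\mu_1|$. Therefore
\[
|\widehat{\chi f_+}|\le|\widehat{\chi f_+}-\widehat{\chi f_-}|+\sum_\pm\frac{|\widehat{\chi e_\pm}|+|\widehat{\chi'f_\pm}|}{|\xi|+|\mu_1|}.
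\]
By Plancherel's theorem, \eqref{eq:across} and \eqref{eq:along}, we get $\|\one_Sf\|_*\le C\varepsilon+C|\mu_1|^{-1}\|f\|_*$. Now \eqref{eq:lane} with $\zeta=0$ gives
\[
\|f\|_*\le C\varepsilon+C|\mu_1|^{-1}\|f\|_* .
\]
This proves the proposition when $|\mu_1|\ge N_0$, for an absolute constant $N_0$. From now on, $|\mu_1|\le N_0$.

\medskip\noindent
\textbf{Step 4: reduction to one amplitude.} We have
\[
(f_++f_-)'=e_+-e_-+i\mu_1(f_+-f_-),
\]
and the right side has $H^{-1}(J)$ norm at most $C\varepsilon$. So $f_++f_-$ is within $C\varepsilon$ of a constant in $L^2(J)$. By \eqref{eq:across}, there is $\zeta\in\mathbb C$ with $\|f_\pm-\zeta\|_{L^2(J)}\le C\varepsilon$. The identity
\[
i\mu_1\zeta=(f_+-\zeta)'-i\mu_1(f_+-\zeta)-e_+
\]
then gives $|\mu_1\zeta|\le C\varepsilon$. Since $\mu\ell=\mu_1y$ in the spiral, this choice of $\zeta$ yields $\|\one_SF_\pm\|_*\le C\varepsilon$.

As $|\mu|\le N_0/\delta$, we can choose $C_0$ in \eqref{eq:large} so that
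\begin{equation}\label{eq:musmall}
(1+|\mu|)^2(M+\Gamma)\le\eta_0\Lambda .
\end{equation}
Then $\varepsilon_\pm\le2\varepsilon+C\sqrt{\eta_0}\,|\zeta|$. Let $G=e^{\pm i\mu\ell}$ on $L_\pm$ and $G=0$ on $T$. By \eqref{eq:lane},
\begin{equation}\label{eq:approx}
\|f-\zeta G\|\le C\varepsilon+C\sqrt{\eta_0}\,|\zeta| .
\end{equation}
It remains to prove that
\begin{equation}\label{eq:zeta}
|\zeta|\le C\big(\varepsilon+\|f-\zeta G\|\big).
\end{equation}
The constants in \eqref{eq:approx} and \eqref{eq:zeta} do not depend on $\eta_0$. So, once $\eta_0$ is fixed small enough, these two bounds give $|\zeta|\le C\varepsilon$ and then $\|f\|\le C\varepsilon$.

\medskip\noindent
\textbf{Step 5: the amplitude is small.} If $|\mu|\le\frac14$, then $|\mu\ell|\le1$, so $\operatorname{Re}\int G\,d\pi\ge(1-\eta)\cos1\ge\frac14$. Since $f$ has mean zero, \eqref{eq:zeta} follows.

If $|\mu|>\frac14$, we use the jump of $G$ across the curve $\vartheta=\frac12$ in the outer region, where streamlines turn from $L_+$ into $L_-$. The set $\{\frac12\le\ell\le\frac32\}$ lies in the outer region and satisfies $m\ge4^{-4}>\eta$. On it,
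\[
\beta=\tilde\beta(\ell):=\Big(1-\frac{\ell-\delta}{4(1-2\delta)}\Big)^3,\qquad\tilde\beta\asymp1,\qquad-\tilde\beta'\asymp1 .
\]
Label a streamline by the value $\ell_*\in(1,\frac32)$ of $\ell$ at its turning point. Let $\sigma\in(-\frac12,\frac12)$ be the time along it, measured from that point. Explicitly,
\[
\ell=\ell_*-|\sigma|,\qquad\tilde\beta(\ell)\,\omega(\vartheta)=\tfrac14\tilde\beta(\ell_*),
\]
with $\sigma<0$ in $L_+$ and $\sigma>0$ in $L_-$. The change of variables $(\ell_*,\sigma)\mapsto(\ell,\vartheta)$ is bi-Lipschitz with absolute constants. In these coordinates,
\[
V\cdot\nabla=\partial_\sigma,\qquad d\pi=\tfrac14|\tilde\beta'(\ell_*)|\,d\ell_*\,d\sigma,\qquad G=e^{i\mu\sigma}e^{-i\mu\ell_*\operatorname{sgn}\sigma}.
\]
Fix a real $\chi_1\in C_c^\infty(-\frac12,\frac12)$ with $\chi_1(0)=1$, and a nonzero $\chi_2\in C_c^\infty(1,\frac32)$ with $\chi_2\ge0$. Take
\[
\varphi=e^{i\mu\sigma}\chi_1(\sigma)\chi_2(\ell_*)\sin(\mu\ell_*),\qquad\text{so that}\quad\cB\varphi=e^{i\mu\sigma}\chi_1'(\sigma)\chi_2(\ell_*)\sin(\mu\ell_*).
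\]
Then $\|\varphi\|+\|\cB\varphi\|\le C$. By \eqref{eq:Gamma} and \eqref{eq:musmall}, $|\nabla\varphi|^2\le C(1+|\mu|)^2\Gamma\le C\Lambda$. Integrating first in $\sigma$, we find
\[
\langle G,\cB\varphi\rangle=\frac i2\int|\tilde\beta'(\ell_*)|\,\chi_2(\ell_*)\sin^2(\mu\ell_*)\,d\ell_* .
\]
The integral $\int\chi_2\sin^2(\mu\ell_*)\,d\ell_*$ is continuous and positive for $|\mu|\ge\frac14$, and it has a positive limit as $|\mu|\to\infty$. Hence $|\langle G,\cB\varphi\rangle|\ge c$. By skew-symmetry and \eqref{eq:weak},
\[
c|\zeta|\le|\langle\cB f,\varphi\rangle|+\|f-\zeta G\|\,\|\cB\varphi\|\le C\big(\varepsilon+\|f-\zeta G\|\big).
\]
This is \eqref{eq:zeta}.
\end{proof}

\subsection{The torus and the full space}

It remains to choose $\eta$ so that \eqref{eq:large} holds and the tail term can be controlled.

\begin{proof}[Proof of Theorem \ref{thm:main}]
Take $\Lambda=c(M^2K)^{1/3}$, with $c$ so small that \eqref{eq:v} gives $\cE(v)\le K$, and let $v_K=v$. Lemma \ref{lem:rPsi} gives $r(v_K)\ge\Psi(v_K)$.

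For (i), it suffices to find, for all large $\Lambda$, an $\eta\le\eta_0$ such that \eqref{eq:large} holds and
\begin{equation}\label{eq:tail}
\|\one_Tf\|\le o(1)\big(\|f\|+\Lambda^{-1/2}\|\nabla f\|\big)\qquad\text{as }\Lambda\to\infty,
\end{equation}
uniformly in $f\in H^1(\pi)$. Indeed, with $g=(\cL_v-i\Lambda\mu)f$, Proposition \ref{prop:res} and \eqref{eq:diss} then give
\begin{equation}\label{eq:close}
\|f\|\le C\Lambda^{-1}\|g\|+C\big(\Lambda^{-1}\|g\|\|f\|\big)^{1/2}.
\end{equation}
So $\|g\|\ge c\Lambda\|f\|$, that is, $\Psi(v)\ge c\Lambda$. The entropy bound follows from \eqref{eq:decay}.

\medskip\noindent
\textbf{Case (a): the torus.} Take $\eta=\Lambda^{-3/5}$. In the outer region $|\nabla m|$ and $|\nabla\theta|$ are bounded, so $\Theta\le C_\pi m^{-2}$. It follows that $\Gamma\le C_\pi\eta^{-3/2}=C_\pi\Lambda^{9/10}$, and \eqref{eq:large} holds for large $\Lambda$.

By \eqref{eq:knothe}, $T$ lies within distance $C_\pi\eta$ of the two circles that form $\partial D$. Apply the one-dimensional inequality $\sup|f|^2\le\|f\|_{L^2}^2+2\|f\|_{L^2}\|f'\|_{L^2}$ on the circles perpendicular to them. This gives
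\[
\|\one_Tf\|^2\le C_\pi\eta\big(\|f\|^2+\|f\|\|\nabla f\|\big)\le C_\pi\Lambda^{-1/10}\big(\|f\|^2+\Lambda^{-1}\|\nabla f\|^2\big),
\]
which is \eqref{eq:tail}. Also $|\nabla\psi_1|\le C_\pi(\Lambda^{1/2}+\eta^{-1/4})$, so $\|v\|_\infty\le C_\pi\Lambda^{3/2}\le C_\pi\sqrt K$.

\medskip\noindent
\textbf{Case (b): the plane under Assumption \ref{ass:tail}.} There is $N\ge0$ such that $\partial_rU\ge c_\pi$ and $|\nabla U|\le C_\pi r^N$ for large $r$. For large $r$ we also have
\[
m=\frac{n}{(1-2\delta)p},\qquad n(r,\alpha)=\int_r^\infty\pi(r',\alpha)\,r'dr' .
\]
Since $\pi(r',\alpha)\le\pi(r,\alpha)e^{-c_\pi(r'-r)}$ for $r'\ge r$, we get $n\le C_\pi r\pi$ and $|\nabla n|\le C_\pi r^{N+1}\pi$. Integrating only over $[r,r+r^{-N}]$ gives $n\ge c_\pi r^{-N}\pi$. Hence $\Theta$ grows at most polynomially, and both $m^{1/2}\Theta$ and $m^{3/2}\Theta/\pi$ are bounded by a polynomial times $\sqrt\pi$.

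As $\pi$ decays exponentially, $\Gamma\le C_\pi$ uniformly in $\eta$. So \eqref{eq:large} holds for large $\Lambda$, whatever the value of $\eta$. By Lemma \ref{lem:basic} we can choose $\eta\le\eta_0$ with $d(\eta)\le\Lambda^{-1}$, which gives \eqref{eq:tail}. This proves (i), and (i) implies (ii) in cases (a) and (b).

\medskip\noindent
\textbf{Case (c): general potentials on the plane.} Fix a small $\eta$, and then $D$ and $\delta$. The number $\Gamma$ is finite and independent of $\Lambda$, so Proposition \ref{prop:res} applies for all large $\Lambda$. Inserting $\|\one_Tf\|\le d(\eta)(\|f\|+\|\nabla f\|)$ and using \eqref{eq:diss}, we obtain
\begin{equation}\label{eq:qual}
\Psi(v)\ge c\min\big(\Lambda,\,d(\eta)^{-2}\big).
\end{equation}

Next, let $\Pi$ be the orthogonal projection onto $\cX$. The operator $\Pi\one_T$ is bounded, self-adjoint and nonnegative on $\cX$. Hence $\cA=\cL_v-\Lambda\Pi\one_T$ generates a contraction semigroup on $\cX$. If now $g=(\cA-i\Lambda\mu)f$, then
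\[
\|\nabla f\|^2+\Lambda\|\one_Tf\|^2\le\|g\|\|f\|,\qquad\|(\cL_v-i\Lambda\mu)f\|\le\|g\|+\Lambda\|\one_Tf\| .
\]
So Proposition \ref{prop:res} again yields \eqref{eq:close}, and \eqref{eq:wei} gives $\|e^{t\cA}\|\le5e^{-c\Lambda t}$.

The function $q-1$ solves $\partial_t(q-1)=\cA^*(q-1)+\Lambda\Pi\one_T(q-1)$. Since the Markov semigroup contracts $L^\infty$, we have $\|\one_T(q(t)-1)\|\le\sqrt\eta\,\|q_0-1\|_\infty$. Duhamel's formula gives
\begin{equation}\label{eq:duhamel}
\|q(t)-1\|\le5e^{-c\Lambda t}\|q_0-1\|+C\sqrt\eta\,\|q_0-1\|_\infty .
\end{equation}
Finally, let $\eta=\eta_K$ tend to zero so slowly that \eqref{eq:large} remains true. Then \eqref{eq:qual} and \eqref{eq:duhamel} prove (ii).
\end{proof}

To state the combined result, let $t_\varepsilon(v)$ be the first time at which $H(t)\le\varepsilon$ for all data with $\frac12\le q_0\le\frac32$.

\begin{corollary}\label{cor:law}
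Let $0<\varepsilon<2^{-19}$. For all sufficiently large $K$,
\[
\frac{c}{(M^2K)^{1/3}}\le\inf_{\cE(v)\le K}t_\varepsilon(v)\le\frac{C\log(1/\varepsilon)}{(M^2K)^{1/3}} .
\]
If $\Omega=\T^2$, or if Assumption \ref{ass:tail} holds, then for all sufficiently large $K$ we also have
\[
\sup_{\cE(v)\le K}\Psi(v)\asymp(M^2K)^{1/3}.
\]
\end{corollary}
\begin{proof}
If $\cE(v)\le K$ and $K\ge M+I$, then $\lambda\le C(M^2K)^{1/3}$ in Theorem \ref{thm:limit}. This gives the lower bound on the time and the upper bound on the rate. The other two bounds follow from Theorem \ref{thm:main}.
\end{proof}

\begin{remark}
On the torus, the bound on $\|v_K\|_\infty$ shows that the best rate under the constraint $\|v\|_{L^p}\le A$ has order $A^{2/3}$ for every $p\in[2,\infty]$, with constants depending on $\pi$. For $\pi=1$, a change of time scale gives a statement about passive scalars with small diffusivity $\nu$. Among all steady incompressible $C^1$ fields on $\T^2$ with energy at most one, which may depend on $\nu$, the shortest time that halves the $L^2$ norm of every mean-zero datum is comparable to $\nu^{-1/3}$.
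\end{remark}

\begin{remark}
Theorem \ref{thm:limit} limits decay rates that hold with a prefactor independent of the flow. It makes no claim about the spectral gap alone. We do not know whether Assumption \ref{ass:tail} can be removed from Theorem \ref{thm:main}(i). All the results concern the continuous-time dynamics, and the construction uses integrals of $\pi$, as does that of \cite{FLLX}.
\end{remark}

\end{document}
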